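\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trunc}[1]{\langle #1\rangle}
\DeclareMathOperator{\Exp}{E}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dive}{div}

\title{Wisdom of the crowds when biased agents compete for trust:\\
rarity premia and Stein's paradox}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

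\begin{abstract}
We study Eger's \emph{endogenous} DeGroot model. Agents discuss a sequence of topics and raise their trust in whoever started close to truth, by an amount proportional to $T(m)$ if $m$ agents did so. Each agent has an independent unbiased signal of a truth in $\real^d$, which she may distort, for instance toward an anchor that everybody shares. Given all shared information, truth has a positive density. We let agents choose their distortions so as to maximize their long-run influence, from arbitrary repertoires that include not distorting. Assume that $T$ is positive and non-increasing with $T(m+1)/T(m)\to1$, that noise is regular, and that distortions have bounded second moments. We prove that large crowds are wise in all equilibria of all such environments if and only if $T$ is \emph{rapidly varying} and $d\le2$. For $d\le 2$, a multiplicative trust rule achieves wisdom without any incentives, provided that a growing number of agents is unbiased and nobody has a more accurate signal than they have. For $d\ge3$, no rule that observes only which agents were close to truth can give either guarantee: we construct a biased agent whose record of successes has exactly the law of an unbiased agent's.
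\end{abstract}

\section{Introduction}\label{sec:intro}
When Galton (1907) \cite{Galton} collected the guesses of fairgoers about the weight of an ox, their errors largely cancelled. Golub and Jackson (2010) \cite{Golub} showed that such cancellation survives na\"ive learning in the manner of DeGroot (1974) \cite{DeGroot}, as long as initial beliefs are independent and unbiased and nobody is too influential.

Unbiasedness is the fragile part of this account. People lean toward anchors (Tversky and Kahneman (1974) \cite{Tversky}), and many of them lean toward the same one. Worse, they may be right to do so. Suppose that truth $\mu$ is normal with unit variance around a public forecast $Z$, and that everyone observes $\mu$ with standard normal noise. An agent who moves halfway from her signal to $Z$ halves her mean squared error. But if all do so, the average of a large crowd is $(\mu+Z)/2$, whereas the average of the raw signals is $\mu$. The bias that ruins the crowd improves each member's track record.

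Eger (2013) \cite{Eger} asked whether a biased crowd can become wise by learning whom to trust. In his model, truth is revealed after each topic, and agents increase their weight on those who were within a distance $\eta$ of it. We say that these agents scored a \emph{hit}. His answer is mainly negative: biased agents also score hits, and if they are many they end up with most of the influence. His rule contains a further ingredient. The increment is scaled by a non-increasing function $T(m)$ of the number $m$ of hits, so that being right counts for more when few others are. We call $T$ the \emph{rarity premium}. In Eger's theorems it matters only whether $T$ vanishes. He closes by proposing that biases be made endogenous and that strategic agents be introduced.

In the current work, we take up this proposal and find that the shape of $T$ then decides the outcome. Truth is a vector in $\real^d$. Each agent has an independent unbiased signal and turns it into an initial belief by a \emph{heuristic}, which may depend in any way on the signal and on circumstances shared by the crowd. Throughout, we assume that truth has a positive density given these circumstances, that noise satisfies conditions which hold for normal laws, and that distortions have bounded second moments. We also assume $T>0$ and $T(m+1)/T(m)\to1$. Our main findings are as follows.
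\begin{itemize}
\item Let each agent choose her heuristic so as to maximize her long-run influence under Eger's rule, from any repertoire that includes using the raw signal. Then large crowds are wise in every equilibrium of every environment \emph{if and only if}
\[
d\le2\qquad\text{and}\qquad T(\lceil\lambda m\rceil)/T(m)\to0\ \text{ for every }\lambda>1
\]
(Theorem \ref{thm:main}). For scalar topics, the single premium $T(m)=m^{-\log m}$ therefore removes the biases, with no knowledge of what they are. No constant premium does, nor does an equal split of a fixed prize, nor any power law.
\item For $d\le2$, incentives are not needed if trust grows multiplicatively. Let a growing number of agents be unbiased, and let nobody have a more accurate signal than they have. The others may be biased or may deliberately mislead, but do not see one another's current signals. Then the average error of the consensus tends to zero (Theorem \ref{thm:selection}). Among $n$ agents, $\log n$ unbiased ones and $(\log n)^2$ topics suffice.
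\item For $d\ge3$ and normal noise, there is a biased heuristic whose probability of a hit equals that of the raw signal \emph{for every value of truth} (Proposition \ref{prop:hidden}). Consequently, no trust rule based on hits can give either of the two guarantees (Theorem \ref{thm:impossible}).
\end{itemize}

The reason is this. Under a steep premium, influence is won almost entirely on the topics on which the crowd does worst. The raw signal hits equally often on all topics. So, in equilibrium, the crowd almost never does noticeably worse than its raw signals would. Whether this forces it to \emph{be} unbiased is a question of statistical admissibility, and since Stein (1956) \cite{Stein} such questions have been known to change their answer in dimension three.

The work is structured as follows. Section \ref{sec:related} reviews related work, Section \ref{sec:model} gives the model, and Section \ref{sec:notation} defines influence, equilibrium and wisdom. Section \ref{sec:records} determines what hits reveal about bias. Sections \ref{sec:competition} and \ref{sec:selection} treat competition and selection, and Section \ref{sec:conclusion} concludes. Longer proofs are in the appendix.

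\section{Related Work}\label{sec:related}
Tian, Wang, and Bullo (2022) \cite{Tian} describe which allocations of social power improve a crowd's estimate. Como, Fagnani, and Proskurnikov (2025) \cite{Como} show that agents who adapt their self-confidence reach the optimal allocation. Both take initial beliefs to be unbiased. Almaatouq et al.\ (2020) \cite{Almaatouq} give experimental evidence that networks which adapt to performance make crowds more accurate. Kearns, Roth, and Ryu (2025) \cite{Kearns} allow arbitrary correlations, for agents who run regressions on their predecessors' predictions.

Closest to our strategic model are \emph{forecasting contests}. Ottaviani and S{\o}rensen (2006) \cite{Ottaviani} solve a large winner-take-all contest with normal prior and signals. In their linear equilibrium, forecasters put less weight on the prior than Bayesians would, but still a positive one. Lichtendahl, Grushka-Cockayne, and Pfeifer (2013) \cite{Lichtendahl} show that such exaggeration of private information makes the average forecast more accurate. We determine which prize schedules of Eger's form remove the shared error \emph{entirely}, without parametric assumptions and in all equilibria. Other remedies for shared information ask agents about one another's answers (Prelec, Seung, and McCoy (2017) \cite{Prelec}, Palley and Soll (2019) \cite{Palley}).

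Rewarding those who are right when others are wrong has been studied for binary predictions. Hong, Page, and Riolo (2012) \cite{Hong} and Mann and Helbing (2017) \cite{MannHelbing} use such rewards to spread attention over sources of information. Mann (2022) \cite{Mann} shows that a suitably tuned geometric premium stops herding in sequential choices. Wang et al.\ (2025, 2026) \cite{Wang25,Wang26} reward agents for pulling the collective prediction toward truth. This uses the \emph{direction} of errors. Our trust rules use one bit per agent and topic, which carries no direction.

Our mathematics comes from statistical decision theory. Joshi (1969) \cite{Joshi69} proved that the usual confidence ball for a normal mean is admissible for $d\le2$. Brown (1966) \cite{Brown66} and Joshi (1967) \cite{Joshi67} proved that it is not for $d\ge3$; see also Hwang and Casella (1982) \cite{Hwang}. Brown (1971) \cite{Brown71} related admissibility to recurrence. Proposition \ref{prop:rigid} is a stability version of Joshi's admissibility theorem for weighted crowds with general noise, proved by the method of Blyth (1951) \cite{Blyth}. Proposition \ref{prop:hidden}(a) is the Brown--Joshi phenomenon, which we rederive because we need estimates on derivatives. We have not seen its part (b) elsewhere. Finally, the logarithmic potential in Section \ref{sec:selection} is standard in online learning (Littlestone (1988) \cite{Littlestone}, Cesa-Bianchi, Mansour, and Stoltz (2007) \cite{Cesa}).

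\section{Model}\label{sec:model}
Agents $i\in[n]=\{1,\dots,n\}$, $n\ge2$, discuss topics $k=1,2,\dots$. Topic $k$ has a \emph{truth} $\mu_k\in\real^d$ and \emph{circumstances} $Z_k$, with values in a standard Borel space. Agent $i$ observes the \emph{signal} $s_i^k=\mu_k+\xi_i^k$ and has a private random number $\zeta_i^k$, uniform on $[0,1]$. The pair $(Z_k,\mu_k)$, the $\xi_i^k$ and the $\zeta_i^k$ are mutually independent, and they are drawn independently from the same laws for each topic. We often omit $k$. The initial belief of agent $i$ is
\[
b_i^k(0)=s_i^k+u_i(s_i^k,Z_k,\zeta_i^k),
\]
where the measurable function $u_i$ is her \emph{heuristic}. We also write $u_i$ for its random value.

Fix a \emph{tolerance} $\eta>0$ and a constant $\Lambda\ge1$. The norm is Euclidean, and $\trunc v=\min\{\norm v,1\}$.
\begin{assumption}\label{ass:support}
Given $Z$, truth $\mu$ has a density that is positive on all of $\real^d$.
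\end{assumption}
\begin{assumption}\label{ass:noise}
Each $\xi_i$ has mean zero, a density bounded by $\Lambda$, and $\Exp\norm{\xi_i}^2\le\Lambda$. The \emph{raw hit probability} $\gamma_i=\Pr[\norm{\xi_i}<\eta]$ is at most $1-1/\Lambda$, and
\[
\Pr[\norm{\xi_i+v}<\eta]\le\gamma_i-\trunc v^2/\Lambda\qquad\text{for all }v\in\real^d.
\]
\end{assumption}
\begin{assumption}\label{ass:moment}
Every heuristic satisfies $\Exp\norm{u_i}^2\le\Lambda$.
\end{assumption}
Note that $\gamma_i\ge1/\Lambda$. Assumption \ref{ass:noise} holds for $\xi_i\sim\mathtt N(0,\sigma_i^2\mathbf I_d)$ with all $\sigma_i$ in a compact subset of $(0,\infty)$, because the noncentral $\chi^2$ distribution function has a strictly negative derivative in its noncentrality parameter.

Within a topic, beliefs follow the DeGroot rule $b_i^k(t+1)=\sum_jW^{(k)}_{ij}b_j^k(t)$, with limits $b_i^k(\infty)$. Let $h_j^k=\one\{\norm{b_j^k(0)-\mu_k}<\eta\}$ indicate a \emph{hit}, and let $m_k=\sum_jh_j^k$. Starting from $\mathbf W^{(1)}=\mathbf I_n$, trust is adjusted by
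\begin{equation}\label{eq:rule}
W_{ij}^{(k+1)}=\frac{W_{ij}^{(k)}+\delta\,T(m_k)\,h_j^k}{1+\delta\,m_kT(m_k)},
\end{equation}
where $\delta>0$, and it is left unchanged if $m_k=0$.
\begin{assumption}\label{ass:T}
The premium $T:\{1,2,\dots\}\to(0,\infty)$ is non-increasing, and $T(m+1)/T(m)\to1$ as $m\to\infty$.
\end{assumption}

\subsection*{Discussion}
Equation \eqref{eq:rule} is Eger's rule with its renormalization written out, in the case where hits are both judged and counted on initial beliefs. His topics are scalar. A topic with $d>1$ asks for several quantities that are judged together, such as a position in space.

A constant heuristic gives a fixed bias. The heuristic $u=\kappa(Z-s)$ gives anchoring, and for $\kappa<0$ it gives opposition to a public opinion. Since $Z$ may have many components, of which different agents use different ones, initial beliefs may be correlated through overlapping sources.

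Assumption \ref{ass:support} says that shared information never rules out a surprise. Something of the kind is needed. If $\mu$ is always within $\eta$ of $Z$, everyone can adopt $Z$ and hit every time. Assumption \ref{ass:T} says that one further hit changes the premium only slightly when there are many already.

\section{Notation and definitions}\label{sec:notation}
For an agent with noise $\xi$ and heuristic $u$, the \emph{hit probability} and the \emph{bias} are
\[
\Gamma_u(z,\theta)=\Pr\bigl[\norm{\xi+u(\theta+\xi,z,\zeta)}<\eta\bigr],\qquad
\beta_u(z,\theta)=\Exp u(\theta+\xi,z,\zeta).
\]
We omit $z$ if $u$ does not depend on it. We write $\varphi$ for the standard normal density on $\real^d$, and $c,C$ for positive constants that do not depend on $n$ and may change from line to line.

After renormalization, a hit earns
\[
r(m)=\Bigl(m+\frac1{\delta T(m)}\Bigr)^{-1}.
\]
We extend $r$ to $\real$ by $r(x)=r(\max\{1,\lceil x\rceil\})$. It is non-increasing and $r(m+1)/r(m)\to1$. In particular,
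\begin{equation}\label{eq:subexp}
\inf_m r(m+1)/r(m)>0\qquad\text{and}\qquad r(m)=e^{-o(m)}.
\end{equation}

\begin{definition}
Let agent $i$ use the heuristic $u_i$ on every topic, and put $S=\Exp[m\,r(m)]$. Her \emph{influence} is $\pi_i=\Exp[h_ir(m)]/S$, or $0$ if $S=0$. The \emph{error} of the crowd is
\[
\err=\limsup_{k\to\infty}\ \max_i\Exp\norm{b_i^k(\infty)-\mu_k}.
\]
\end{definition}
The next lemma shows that $\pi_i$ is the expected weight that every agent gives to $i$ in the long run.

\begin{lemma}\label{lem:trust}
Let $S>0$ and $\bar\pi=\Exp[r(m)]/S$. Then $\Exp W^{(k)}_{ji}\to\pi_i$ for all $i,j$, and
\[
\err\le\sqrt{\Lambda\bar\pi}+\bar\pi\sum_i\Exp\norm{u_i}.
\]
If all agents have the same noise law and the same heuristic $u$, then $\err\ge\Exp\norm{\beta_u(Z,\mu)}$.
\end{lemma}
\begin{proof}
By induction, $\mathbf W^{(k)}=a_k\mathbf I_n+\one y_k^\intercal$, where $a_1=1$, $y_1=0$, and
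\[
a_{k+1}=(1-m_kr(m_k))\,a_k,\qquad y_{k+1}=(1-m_kr(m_k))\,y_k+r(m_k)h^k.
\]
Topic $k$ is independent of $(a_k,y_k)$. Hence $\Exp a_k\to0$ and $\Exp y_{k,i}\to\pi_i\le\bar\pi$. If $m_k\ge1$, then $y_{k+1}$ is a convex combination of $y_k$ and $h^k/m_k$. So in all cases $\norm{y_{k+1}}^2\le(1-m_kr(m_k))\norm{y_k}^2+r(m_k)$, and $\limsup\Exp\norm{y_k}^2\le\bar\pi$.

We have $b_i^k(\infty)=\sum_jw_jb_j^k(0)$, where $w=y_k/(1-a_k)$ if $a_k<1$ and $w$ is the $i$th unit vector otherwise. In both cases $\sum_j|w_j-y_{k,j}|=a_k$. Therefore
\[
\Exp\norm{b_i^k(\infty)-\mu_k}\le\bigl(\Lambda\Exp\norm{y_k}^2\bigr)^{1/2}+\sum_j\Exp y_{k,j}\Exp\norm{u_j}+2\sqrt\Lambda\Exp a_k.
\]
For identical agents, the conditional mean of $b_i^k(\infty)-\mu_k$ given $(Z_k,\mu_k)$ is $\beta_u(Z_k,\mu_k)$, and Jensen's inequality gives the lower bound.
\end{proof}

\begin{definition}
An \emph{environment} consists of $\eta,\delta,\Lambda$, a law of $(Z,\mu)$ and, for each $n$ and $i\in[n]$, a noise law and a \emph{repertoire} of heuristics that contains $0$, subject to Assumptions \ref{ass:support}--\ref{ass:moment}. A profile of heuristics from the repertoires is an \emph{$\epsilon$-equilibrium} if no agent $i$ can obtain influence above $(1+\epsilon)\pi_i$ by switching to another heuristic in her repertoire. For $\epsilon=0$ it is an \emph{equilibrium}.
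\end{definition}
Repertoires may contain randomized heuristics, and they may be as small or as large as one likes. Lemma \ref{lem:sym} gives the existence of equilibria in two symmetric cases.

\begin{definition}
The premium $T$ \emph{induces wisdom in dimension $d$} if, in every environment and along every sequence of $\epsilon_n$-equilibria with $n\to\infty$ and $\epsilon_n\to0$, the error tends to zero.
\end{definition}

\begin{definition}
The premium $T$ is \emph{rapidly varying} if $T(\lceil\lambda m\rceil)/T(m)\to0$ as $m\to\infty$, for every $\lambda>1$ (cf.\ Bingham, Goldie, and Teugels (1987) \cite{Bingham}).
\end{definition}
Examples that satisfy Assumption \ref{ass:T} are $m^{-\log m}$ and $e^{-\sqrt m}$. If $T$ is rapidly varying, then $mT(m)\to0$. Hence $r\sim\delta T$ is rapidly varying too.

\section{What past performance reveals about bias}\label{sec:records}
\subsection{One or two dimensions}
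We first show that a crowd which seldom scores fewer hits than its raw signals would is nearly unbiased and has no dominant member.

\begin{proposition}\label{prop:rigid}
Let $d\le2$, and fix $\eta$, $\Lambda$ and the law of $(Z,\mu)$. For every $\epsilon>0$ there is $\epsilon'>0$ with the following property. For every $n$, all noise laws and heuristics that satisfy our assumptions, and every probability vector $w$,
\[
\Exp\Bigl(\sum_iw_i(\gamma_i-h_i)\Bigr)_+\le\epsilon'
\quad\Longrightarrow\quad
\sum_iw_i\Exp\norm{u_i}\le\epsilon\ \text{ and }\ \sum_iw_i^2\le\epsilon.
\]
In that case, $\Exp\norm{\sum_iw_ib_i(0)-\mu}\le\epsilon+\sqrt{\Lambda\epsilon}$.
\end{proposition}

The proof rests on an inequality that holds in every dimension.
\begin{lemma}\label{lem:energy}
Let $\chi\ge0$ be Lipschitz with compact support, and let $g(s)$ be its Lipschitz constant on the ball of radius $\eta+1$ around $s$. For an agent with raw hit probability $\gamma$, every heuristic $u$, and every $z$,
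\[
\int\chi(s)^2\Exp\trunc{u(s,z,\zeta)}^2\,ds\le2\Lambda\int\chi(\theta)^2\bigl(\gamma-\Gamma_u(z,\theta)\bigr)\,d\theta+C\int g(s)^2\,ds,
\]
where $C$ depends only on $d,\eta,\Lambda$.
\end{lemma}
\begin{proof}
We fix $\zeta$ and average over it at the end. Put $J_v(y)=\one\{\norm y<\eta\}-\one\{\norm{y+v}<\eta\}$. Substituting $s=\theta+\xi$ gives
\begin{equation}\label{eq:fubini}
\int\chi(\theta)^2(\gamma-\Gamma_u(z,\theta))\,d\theta=\int\Exp\bigl[\chi(s-\xi)^2J_{u(s)}(\xi)\bigr]\,ds.
\end{equation}
Fix $s$, and let $v=u(s)$, $D=\chi(s-\xi)-\chi(s)$ and $\Omega(s)^2=g(s)^2+\Exp D^2$. We claim that
\[
\Exp|DJ_v(\xi)|\le C\trunc v\,\Omega(s).
\]
For $\norm v>1$, this follows from $|J_v|\le1$. For $\norm v\le1$, the function $J_v$ vanishes outside a set of volume at most $C\norm v$ inside the ball of radius $\eta+1$. On that set $|D|\le(\eta+1)g(s)$, and the density of $\xi$ is at most $\Lambda$.

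By Assumption \ref{ass:noise}, $\Exp J_v(\xi)\ge\trunc v^2/\Lambda$. Expanding $(\chi(s)+D)^2$, we find that the integrand on the right of \eqref{eq:fubini} is at least
\[
\frac{\chi(s)^2\trunc v^2}{\Lambda}-C\chi(s)\trunc v\,\Omega(s)-\Omega(s)^2\ \ge\ \frac{\chi(s)^2\trunc v^2}{2\Lambda}-C\,\Omega(s)^2.
\]
Finally, $\int\Exp D^2\,ds\le\Exp\norm\xi^2\int\norm{\nabla\chi}^2\le\Lambda\int g^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rigid}]
For $L\ge2(\eta+1)$, let $\chi(\theta)$ equal $1$ for $\norm\theta\le L$, $0$ for $\norm\theta\ge L^2$, and $2-\log\norm\theta/\log L$ in between. Then $g(s)\le2/(\norm s\log L)$, and $g(s)=0$ unless $L/2\le\norm s\le2L^2$. Since $d\le2$,
\[
\int g^2\le C/\log L.
\]
This is the only place where the dimension is used.

Let $F(z,\theta)=\bigl(\sum_iw_i(\gamma_i-\Gamma_{u_i}(z,\theta))\bigr)_+\in[0,1]$. By Jensen's inequality, $\Exp F(Z,\mu)\le\epsilon'$. Let $\nu_L$ be the product of the law of $Z$ with $\chi(\theta)^2d\theta$. Given $Z$, the signal $s_i$ has a density bounded by $\Lambda$. Averaging Lemma \ref{lem:energy} over $i$ and $Z$ therefore gives
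\[
\sum_iw_i\Exp\trunc{u_i}^2\le\max_i\Pr[\norm{s_i}>L]+\frac C{\log L}+2\Lambda^2\int F\,d\nu_L.
\]
The first term is at most $\Pr[\norm\mu>L/2]+4\Lambda/L^2$, so the first two terms are small for large $L$. Now fix $L$. By Assumption \ref{ass:support}, the finite measure $\nu_L$ has an integrable density with respect to the law of $(Z,\mu)$. As $0\le F\le1$, the last term tends to zero with $\epsilon'$, uniformly in $F$. Hence $\sum_iw_i\Exp\trunc{u_i}^2$ is uniformly small for small $\epsilon'$. So is $\sum_iw_i\Exp\norm{u_i}$, because
\[
\Exp\norm{u_i}\le\Exp\trunc{u_i}+\Exp\bigl[\norm{u_i}\,\one\{\norm{u_i}>1\}\bigr]\le(1+\sqrt\Lambda)\bigl(\Exp\trunc{u_i}^2\bigr)^{1/2}.
\]

Next, let $h_i^0=\one\{\norm{\xi_i}<\eta\}$ and $a\in(0,1)$. If $h_i\ne h_i^0$, then $\norm{u_i}>a$ or $\norm{\xi_i}\in[\eta-a,\eta+a]$. So $\Exp|h_i-h_i^0|\le\Exp\norm{u_i}/a+Ca$. The variable $Y=\sum_iw_i(\gamma_i-h_i^0)$ is a sum of independent centered terms, and $|Y|\le1$. Thus
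\[
\frac1{\Lambda^2}\sum_iw_i^2\le\Exp Y^2\le\Exp|Y|=2\Exp Y_+\le2\epsilon'+\frac2a\sum_iw_i\Exp\norm{u_i}+Ca.
\]
We choose first $a$ and then $\epsilon'$ small. The last claim follows from $\Exp\norm{\sum_iw_i\xi_i}^2\le\Lambda\sum_iw_i^2$.
\end{proof}

\subsection{Three or more dimensions}
From dimension three on, Proposition \ref{prop:rigid} is false, and bias can be hidden completely.

\begin{proposition}\label{prop:hidden}
Let $d\ge3$ and $\eta>0$, and let noise be standard normal, with raw hit probability $\gamma$. There are heuristics $u^*$ and $u^\circ$ that do not use $Z$, have second moments at most $d$, and have nonzero bias for all sufficiently large $\norm\theta$, such that the following hold.
\begin{itemize}
\item[(a)] $\Gamma_{u^*}$ is continuous and $\Gamma_{u^*}(\theta)>\gamma$ for all $\theta$. For some $\kappa>0$, we have $\Gamma_{u^*}(\theta)=\gamma+\kappa\norm\theta^{-2}+O(\norm\theta^{-3})$ as $\norm\theta\to\infty$.
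\item[(b)] $\Gamma_{u^\circ}(\theta)=\gamma$ for all $\theta$.
\end{itemize}
\end{proposition}
We prove this in the appendix. The heuristic $u^*$ shrinks the signal toward the origin. To obtain $u^\circ$, we mix $u^*$ with occasional deliberate errors. Their rate, which may depend only on the signal, has to cancel the gain of $u^*$ at every value of truth. This requires a nonnegative solution of a convolution equation.

\section{Competition}\label{sec:competition}
\begin{theorem}\label{thm:main}
Let $T$ satisfy Assumption \ref{ass:T}. Then $T$ induces wisdom in dimension $d$ if and only if $T$ is rapidly varying and $d\le2$. The same equivalence holds if only exact equilibria are considered.
\end{theorem}
Sufficiency is proved in Section \ref{sec:wise}. Necessity, already for exact equilibria, follows from Propositions \ref{prop:slow} and \ref{prop:stein}(a).

\subsection{Wisdom}\label{sec:wise}
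We begin with the effect of the premium, which is the same in all dimensions. Let $\bar\gamma=\frac1n\sum_i\gamma_i$.

\begin{proposition}\label{prop:minimax}
Let $T$ be rapidly varying. Along every sequence of $\epsilon_n$-equilibria with $\epsilon_n\to0$, we have $S>0$, $\bar\pi=O(1/n)$, and $\Exp(\bar\gamma-m/n)_+\to0$.
\end{proposition}
\begin{proof}
Suppose that agent $i$ switches to the heuristic $0$. She then hits with probability $\gamma_i$, independently of the number $m-h_i$ of other hits. The total number of hits changes by at most one. As $r$ is non-increasing, her new influence is at least
\[
\frac{\gamma_i\Exp r(m+1)}{\Exp[(m+1)\,r(m-1)]}>0.
\]
Hence $\pi_i>0$, so that $S>0$ and $\sum_i\pi_i=1$. Summing the equilibrium conditions over $i$ gives
\[
(1+\epsilon_n)\Exp[(m+1)\,r(m-1)]\ge n\bar\gamma\Exp r(m+1).
\]
Now $(m+1)r(m-1)/r(m+1)=m+o(m)$ as $m\to\infty$. Fix $0<\epsilon<1/(2\Lambda)$. For large $n$ and all $0\le m\le n$, it follows that $(1+\epsilon_n)(m+1)r(m-1)\le(m+\epsilon n/2)\,r(m+1)$. Thus
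\begin{equation}\label{eq:key}
\Exp\Bigl[\Bigl(\frac mn-\bar\gamma+\frac\epsilon2\Bigr)r(m+1)\Bigr]\ge0.
\end{equation}
By \eqref{eq:key} and \eqref{eq:subexp}, $S\ge\Exp[m\,r(m+1)]\ge cn\Exp r(m)$. So $\bar\pi=O(1/n)$.

The variable in \eqref{eq:key} is at most $-\frac\epsilon2\,r((\bar\gamma-\epsilon)n+1)$ if $m/n\le\bar\gamma-\epsilon$. It is positive only if $m/n>\bar\gamma-\epsilon/2$, and then it is at most $r((\bar\gamma-\epsilon/2)n)$. Therefore
\[
\Pr\Bigl[\frac mn\le\bar\gamma-\epsilon\Bigr]\le\frac2\epsilon\cdot\frac{r((\bar\gamma-\epsilon/2)n)}{r((\bar\gamma-\epsilon)n+1)}.
\]
Both arguments of $r$ tend to infinity, and their ratio is eventually at least $1+\epsilon/3$. By rapid variation, the right side tends to zero. As $\epsilon$ was arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of sufficiency in Theorem \ref{thm:main}]
Let $d\le2$ and let $T$ be rapidly varying. By Proposition \ref{prop:minimax}, we may apply Proposition \ref{prop:rigid} with $w_i=1/n$. It gives $\frac1n\sum_i\Exp\norm{u_i}\to0$. Since $\bar\pi=O(1/n)$, Lemma \ref{lem:trust} gives $\err\to0$.
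\end{proof}

\begin{remark}
The proof shows that the average size of the distortions tends to zero. The crowd does not become wise through a cancellation of biases. Its members give them up, although this may lower each member's probability of being right.
\end{remark}

\subsection{Failure of wisdom}
\subsubsection*{The case where $T$ is not rapidly varying}
\begin{proposition}\label{prop:slow}
Suppose that $T$ is not rapidly varying, and let $d,\eta,\delta$ be arbitrary. Let $Z$ be constant, and let truth and noise be standard normal. There is $B>0$ such that, if every repertoire consists of all heuristics with $\norm u\le B$, then symmetric equilibria exist for all $n$, and $\limsup_n\err>0$ along every sequence of them.
\end{proposition}
\begin{proof}
There are $\lambda>1$ and $m_j\to\infty$ with $T(\lceil\lambda m_j\rceil)\ge cT(m_j)$, and hence with $r(\lambda m_j)\ge c\,r(m_j)$. Let $\gamma$ be the raw hit probability, and choose $n_j$ with $\gamma n_j/m_j\to\sqrt\lambda$. Choose $B<\eta$ so small that
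\[
\Pr[\norm\xi<\eta-B]\ge\lambda^{-1/4}\gamma\qquad\text{and}\qquad\Pr[\norm\xi<\eta+B]\le\lambda^{1/4}\gamma.
\]
All hit probabilities then lie between these two bounds.

By Lemma \ref{lem:sym}, symmetric equilibria exist, and each such equilibrium $u$ maximizes $\Exp[\Gamma_{u'}(\mu)G_n(\Gamma_u(\mu))]$ over $u'$. Here $G_n(x)/(n-1)$ lies between $\Exp r(M+1)$ and $\Exp r(M)$, for $M$ binomial with parameters $n-1$ and $x$. Let $n=n_j$ and $x=\Gamma_u(\theta)$. By Hoeffding's inequality, $m_j\le M\le\lambda m_j-1$ except with probability at most $e^{-cn}$, for large $j$ and uniformly in $\theta$. By \eqref{eq:subexp}, the function
\[
G(\theta)=\frac{G_n(\Gamma_u(\theta))}{(n-1)\,r(m_j)}
\]
therefore satisfies $c\le G\le C$ for large $j$.

The objective is proportional to the integral over signals $s$ of the value of the shift $v$ chosen at $s$. This value is
\[
\int_{\norm y<\eta}G(s+v+y)\,\varphi(s+v+y)\,\varphi(v+y)\,dy.
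\]
Up to a factor between $c$ and $C$, it equals $e^{-s\cdot v}\,\varphi(s)\int_{\norm y<\eta}e^{-s\cdot y}dy$. So there is $R$, independent of $j$, such that for $\norm s\ge R$ every $v$ with $s\cdot v>-B\norm s/2$ is strictly worse than $-Bs/\norm s$. In equilibrium, therefore, $u\cdot s/\norm s\le-B/2$ for almost all $(s,\zeta)$ with $\norm s\ge R$.

Given $\mu=\theta$, the directions of $s$ and $\theta$ differ by $o(1)$ in probability as $\norm\theta\to\infty$. Hence $\norm{\beta_u(\theta)}\ge B/4$ for $\norm\theta\ge R'$, with $R'$ independent of $j$. Lemma \ref{lem:trust} gives $\err\ge\frac B4\Pr[\norm\mu\ge R']$.
\end{proof}

\subsubsection*{The case $d\ge3$}
\begin{proposition}\label{prop:stein}
Let $d\ge3$, let noise be standard normal, and let all agents use the heuristic $u^*$ of Proposition \ref{prop:hidden}. The error is then bounded away from zero, uniformly in $n$.
\begin{itemize}
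\item[(a)] If all repertoires are $\{0,u^*\}$, this profile is the only equilibrium, for every $T$ and every law of $(Z,\mu)$.
\item[(b)] Let $T$ be rapidly varying, let $Z$ be constant, and let $\mu$ have density proportional to $(1+\norm\theta)^{-d-1}$. Even if the repertoires contain \emph{all} heuristics, this profile is an $\epsilon_n$-equilibrium with $\epsilon_n\to0$.
\end{itemize}
\end{proposition}
\begin{proof}
By Lemma \ref{lem:trust} and Assumption \ref{ass:support}, $\err\ge\Exp\norm{\beta_{u^*}(\mu)}>0$. For (a), let $M=m-h_i$. Then $\pi_i=A/(A+A')$, where $A=\Exp[h_ir(M+1)]$ and $A'=\Exp[M\,r(M+h_i)]>0$. Given $(Z,\mu)$, the variables $h_i$ and $M$ are independent, and switching from $0$ to $u^*$ strictly raises the probability that $h_i=1$. This raises $A$ and does not raise $A'$. So $u^*$ is strictly dominant. Part (b) is proved in the appendix.
\end{proof}

\begin{remark}
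The failure comes from judging three quantities \emph{together}. Let noise be standard normal, and give each coordinate its own trust matrix and its own game. We may count the other coordinates of $\mu$ as part of $Z$ and the other coordinates of $\xi_i$ as private randomness. Each game is then an environment with $d=1$, in which a rapidly varying premium induces wisdom.
\end{remark}

\section{Selection}\label{sec:selection}
Agents may be unable to drop their biases, or may wish to mislead. We now make no assumption on their motives. In exchange, we modify rule \eqref{eq:rule} so that increments are proportional to current trust, and rarity is measured by the trust-weighted share of hits. All rows of $\mathbf W^{(k)}$ equal a vector $w^k$, so that the consensus is $b^k(\infty)=\sum_iw_i^kb_i^k(0)$. We start from $w_i^1=1/n$ and set
\begin{equation}\label{eq:mult}
H_k=\sum_iw_i^kh_i^k,\qquad w_i^{k+1}=w_i^k\,\frac{1+e^{-\alpha H_k}h_i^k}{1+e^{-\alpha H_k}H_k},
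\end{equation}
where $\alpha>0$ is the steepness of the premium.

A group $\mathcal N_1$ of $n_1$ agents always uses the heuristic $0$. The other agents may choose new heuristics before each topic, as arbitrary functions of the past and of a common random device that is independent of the topics still to come. The heuristics they choose must satisfy Assumption \ref{ass:moment}. The rule does not know $\mathcal N_1$.

\begin{theorem}\label{thm:selection}
Let $d\le2$, let Assumptions \ref{ass:support}--\ref{ass:moment} hold, and let $\gamma_i=\max_j\gamma_j$ for all $i\in\mathcal N_1$. Let $n\to\infty$ with $\alpha\to\infty$, $\alpha/n_1\to0$, and $K\ge e^\alpha\log n$. Then, under \eqref{eq:mult} and whatever the agents outside $\mathcal N_1$ choose,
\[
\frac1K\sum_{k=1}^K\Exp\norm{b^k(\infty)-\mu_k}\to0.
\]
\end{theorem}
\begin{proof}
Let $\gamma=\max_j\gamma_j$ and fix $0<\epsilon<1/\Lambda\le\gamma$. For topic $k$, write $H=H_k$ and $t=e^{-\alpha H}\le1$, and let $Y$ be the share of $\mathcal N_1$ that hits. The average of $\log w_i$ over $\mathcal N_1$ changes by
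\[
D_k=Y\log(1+t)-\log(1+tH)\ge t\bigl(Y(1-t/2)-H\bigr)\ge-t.
\]
This average starts at $-\log n$ and is never positive. So $\sum_{k\le K}D_k\le\log n$.

By Hoeffding's inequality, $Y\ge\gamma-\epsilon/4$ except with probability at most $e^{-\epsilon^2n_1/8}$. Suppose that this event occurs. If $H\le\gamma/4$, then $D_k\ge t(3\gamma/8-\gamma/4)\ge t\epsilon/8$. If $H>\gamma/4$, then $t\le\epsilon/2$ for large $\alpha$, and $D_k\ge t(\gamma-\epsilon/2-H)$. In both cases,
\[
D_k\ge\frac\epsilon8\,e^{-\alpha(\gamma-\epsilon)}\,\one\{H\le\gamma-\epsilon\}-e^{-\alpha(\gamma-\epsilon/2)}.
\]
Outside the event, this inequality fails by at most $2$. Taking expectations and summing over $k$ gives
\[
\frac1K\sum_{k\le K}\Pr[H_k\le\gamma-\epsilon]\le\frac8\epsilon\Bigl(e^{-\alpha\epsilon}+e^{-\alpha\epsilon/2}+2e^{\alpha-\epsilon^2n_1/8}\Bigr)\to0.
\]
As $\epsilon$ was arbitrary, $\frac1K\sum_k\Exp(\gamma-H_k)_+\to0$.

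Now condition on everything that precedes topic $k$. This fixes $w^k$ and the heuristics. Let $F_k$ be the conditional mean of $(\gamma-H_k)_+$. Given $\epsilon>0$, take $\epsilon'$ from Proposition \ref{prop:rigid}. Since $\sum_iw_i^k\gamma_i\le\gamma$, the conditional mean of $\norm{b^k(\infty)-\mu_k}$ is at most $\epsilon+\sqrt{\Lambda\epsilon}$ whenever $F_k\le\epsilon'$. It is always at most $2\sqrt\Lambda$. By Markov's inequality, $\frac1K\sum_k\Pr[F_k>\epsilon']\to0$, and the theorem follows.
\end{proof}

\begin{example}
Let all agents have the same normal noise, and let $n_1\ge\log n$ of them be unbiased. With $\alpha=\log\log n$, the average error over the first $\lceil(\log n)^2\rceil$ topics tends to zero, even if the share of unbiased agents does too. In contrast, under Eger's rule with fixed independent biases, a sufficiently large biased group determines the consensus \cite[Section 6.2]{Eger}.
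\end{example}

\begin{remark}
The condition on raw hit probabilities cannot simply be dropped. An agent with a sharper normal signal can add a constant bias that brings her hit probability down to exactly that of $\mathcal N_1$, and her record then looks like theirs.
\end{remark}

For $d\ge3$, such a disguise needs no better signal. Call a trust rule \emph{hit-based} if $\mathbf W^{(k)}$ is a row-stochastic matrix under which beliefs converge, and is a possibly randomized function of the hits, truths and circumstances of earlier topics. The rule need not be anonymous or monotone. Both \eqref{eq:rule} and \eqref{eq:mult} are hit-based.

\begin{theorem}\label{thm:impossible}
Let $d\ge3$, let noise be standard normal, and let Assumption \ref{ass:support} hold. Put $c_0=\Exp\norm{\beta_{u^\circ}(\mu)}>0$. Consider any hit-based rule, any $n$, and any agent $i$.
\begin{itemize}
\item[(a)] If all repertoires are $\{0,u^\circ\}$ and payoffs depend only on the law of $(\mathbf W^{(k)})_{k\ge1}$, it is an equilibrium for all to use $u^\circ$. In it, $\Exp\norm{b_i^k(\infty)-\mu_k}\ge c_0$ for all $k$.
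\item[(b)] For every $K$, there is a set $\mathcal N_1$ of at least $\lfloor n/2\rfloor$ agents such that, if they use $0$ and the others use $u^\circ$, then $\frac1K\sum_{k\le K}\Exp\norm{b_i^k(\infty)-\mu_k}\ge c_0/2$.
\end{itemize}
\end{theorem}
\begin{proof}
Let the agents in a set $\mathcal A$ use $u^\circ$, and the others $0$. Given all truths and circumstances, the hits are independent, and each has probability $\gamma$. So the law of $(\mathbf W^{(k)})_{k\ge1}$ does not depend on $\mathcal A$. In particular, nobody gains by switching.

Let $w^k$ be row $i$ of $\lim_t(\mathbf W^{(k)})^t$. It is independent of topic $k$. Given $w^k$ and $\mu_k$, the mean of $b_i^k(\infty)-\mu_k$ is $\beta_{u^\circ}(\mu_k)\sum_{j\in\mathcal A}w_j^k$. Hence
\[
\Exp\norm{b_i^k(\infty)-\mu_k}\ge c_0\sum_{j\in\mathcal A}\Exp w_j^k.
\]
For (a), take $\mathcal A=[n]$. For (b), let $\mathcal A$ consist of the $\lceil n/2\rceil$ agents $j$ with the largest values of $\sum_{k\le K}\Exp w_j^k$.
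\end{proof}

\section{Conclusion}\label{sec:conclusion}
Trust based on past performance can make a biased crowd wise, even when the bias improves every individual record. In our model, competition under Eger's rule guarantees this exactly when the rarity premium is rapidly varying and at most two quantities are judged together. With three or more, bias can leave no trace in the record of hits, so the obstacle cannot be removed by a better rule of this kind.

Several questions remain. Theorem \ref{thm:main} lets the number of topics tend to infinity before the number of agents, and it gives no rate. For $d\ge3$, we have shown that the error does not vanish, but not that it is large. Moreover, our counterexamples for $d\ge3$ and rapidly varying $T$ use either restricted repertoires or approximate equilibria. We do not know whether \emph{exact} equilibria with \emph{unrestricted} repertoires are wise in that case. Finally, our agents observe everybody's hits, and it would be natural to study sparse networks.

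\appendix
\section{Proofs}
\subsection*{Hidden bias}
Let $d\ge3$. For a parameter $a\ge2$, put
\[
\rho(x)=(a+\norm x^2)^{1/2},\qquad V(x)=x/\rho(x)^2.
\]
Constants in estimates by powers of $\rho$ do not depend on $a$, which we fix at a large value in the end. Since $\rho\ge1$ is $1$-Lipschitz,
\begin{equation}\label{eq:peetre}
\rho(\theta+y)^{-1}\le(1+\norm y)\,\rho(\theta)^{-1}.
\end{equation}
Write $F\in\mathcal S^j$ if $F$ is smooth and, for every $l\ge0$, its derivatives of order $l$ are $O(\rho^{-j-l})$, uniformly in $a$ and in any parameter $y$ with $\norm y\le\eta$. Then $\mathcal S^j\mathcal S^{j'}\subseteq\mathcal S^{j+j'}$. We have $V\in\mathcal S^1$, because $V$ is smooth and homogeneous of degree $-1$ in $(\sqrt a,x)$.

\begin{proof}[Proof of Proposition \ref{prop:hidden}(a)]
The Jacobian $DV$ has operator norm at most $1/a$. So $x\mapsto x+V(x)$ is a diffeomorphism of $\real^d$. Let $x(s)$ be its inverse, and put $u^*(s)=x(s)-s=-V(x(s))$. Then $\norm{u^*}\le1$. Let $e=\Gamma_{u^*}-\gamma$. Substituting $s=x+V(x)$ and $x=\theta+y$ gives
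\[
e(\theta)=\int_{\norm y<\eta}\varphi(y)\Bigl[\exp\Bigl(-y\cdot V(\theta+y)-\tfrac12\norm{V(\theta+y)}^2\Bigr)\det\bigl(\mathbf I_d+DV(\theta+y)\bigr)-1\Bigr]dy.
\]
By Taylor's formula, the bracket differs by an element of $\mathcal S^3$ from
\[
-y\cdot V-y^\intercal DV\,y+\tfrac12(y\cdot V)^2-\tfrac12\norm V^2+\dive V,
\]
where $V$ and $DV$ are now evaluated at $\theta$. The first term integrates to zero. By the symmetry of the ball,
\[
e-\kappa_0\Bigl(\dive V-\tfrac12\norm V^2\Bigr)\in\mathcal S^3,\qquad\kappa_0=\int_{\norm y<\eta}(1-y_1^2)\varphi(y)\,dy.
\]
The integrand in $\kappa_0$ is $\partial_1(y_1\varphi)$, so $\kappa_0>0$ by the divergence theorem. Also,
\[
\dive V-\tfrac12\norm V^2=\frac d{\rho^2}-\frac{5\norm\theta^2}{2\rho^4}\ge\frac1{2\rho^2}.
\]
For large $a$, we conclude that
\begin{equation}\label{eq:e}
e\in\mathcal S^2\qquad\text{and}\qquad e\ge c\rho^{-2}.
\end{equation}
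For fixed $a$, the stated expansion holds with $\kappa=\kappa_0(d-5/2)$. Finally, $u^*(s)=-V(s)+O(\rho(s)^{-3})$. With \eqref{eq:peetre}, this gives $\beta_{u^*}(\theta)=-V(\theta)+O(\rho(\theta)^{-2})$. As $\norm{V(\theta)}\sim1/\norm\theta$, the bias is nonzero for large $\norm\theta$.
\end{proof}

For part (b), we describe the loss from a shift $v$ by
\[
K_v(y)=\varphi(y)\bigl(\one\{\norm y<\eta\}-\one\{\norm{y+v}<\eta\}\bigr).
\]
We write $\widehat F(\omega)=\int\exp(\mathrm i\,\omega\cdot y)F(y)\,dy$ and put $P(\omega)=\int|\widehat K_v(\omega)|^2\varphi(v)\,dv$.

\begin{lemma}\label{lem:fourier}
There is $N$ such that $P(\omega)\ge c(1+\norm\omega)^{-N}$ for all $\omega$.
\end{lemma}
\begin{proof}
Fix $\omega$. We have $\widehat K_v(\omega)=\Phi(0)-\Phi(v)$, where
\[
\Phi(v)=\int_{\norm{y+v}<\eta}\exp(\mathrm i\,\omega\cdot y)\varphi(y)\,dy.
\]
Let $I$ be the indicator of the ball of radius $\eta$. By Plancherel's theorem,
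\[
\norm\Phi_2^2=c\int\exp(-\norm{\omega'-\omega}^2)\,|\widehat I(\omega')|^2\,d\omega'.
\]
As $\norm{\omega'}\to\infty$, the asymptotics of Bessel functions \cite[Chapter IV]{SteinWeiss} give
\[
\widehat I(\omega')=c\norm{\omega'}^{-(d+1)/2}\Bigl(\cos\bigl(\eta\norm{\omega'}-(d+1)\pi/4\bigr)+O(1/\norm{\omega'})\Bigr).
\]
Integrating over the unit ball around $\omega$, we get $\norm\Phi_2^2\ge c(1+\norm\omega)^{-d-1}$ for large $\norm\omega$. For bounded $\omega$, this holds by continuity and positivity.

Next, $|\Phi(v)|\le C\exp(-\norm v^2/4)$, uniformly in $\omega$. Let $R^2=C_1\log(2+\norm\omega)$, with $C_1$ so large that the $L^2$ norm of $\Phi$ on $\{\norm v>R\}$ is at most $\norm\Phi_2/10$. Let $n'$ and $n''$ be the $L^2$ norms of $\Phi-\Phi(0)$ on $\{\norm v\le R\}$ and on $\{R<\norm v\le2R\}$. The second set has the larger volume. So the constant $\Phi(0)$ has norm at most $n''+\norm\Phi_2/10$ on the first set, where $\Phi$ has norm at least $\frac9{10}\norm\Phi_2$. Hence $n'+n''\ge\frac45\norm\Phi_2$. Since $\varphi(v)\ge c\exp(-2R^2)$ for $\norm v\le2R$, we obtain $P(\omega)\ge c(2+\norm\omega)^{-2C_1}\norm\Phi_2^2$.
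\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hidden}(b)]
Given a measurable function $q(s,v)\in[0,1]$, let $u^q$ be the following heuristic. Draw a standard normal $v$, shift the signal $s$ by $v$ with probability $q(s,v)$, and leave it unchanged otherwise. Then $\Gamma_{u^q}=\gamma-\mathcal Lq$, where
\[
(\mathcal Lq)(\theta)=\iint q(\theta+y,v)K_v(y)\varphi(v)\,dy\,dv.
\]
We will find $q$ with $\mathcal Lq=e$ and $0\le q\le C\rho^{-2}\le1$. Let $u^\circ$ then choose between $u^*$ and $u^q$ by a fair coin. Its hit probability is $\gamma+\frac12e-\frac12e=\gamma$. Its second moment is at most $d$. Its bias is $-\frac12V(\theta)+O(\rho(\theta)^{-2})$, which is nonzero for large $\norm\theta$.

\emph{An approximate solution.} Let $\ell=\iint K_v(y)\varphi(v)\,dy\,dv>0$ and $q_0(s,v)=e(s)/\ell$. The residual is
\[
e_1(\theta)=e(\theta)-(\mathcal Lq_0)(\theta)=\frac1\ell\iint\bigl(e(\theta)-e(\theta+y)\bigr)K_v(y)\varphi(v)\,dy\,dv.
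\]
By \eqref{eq:e}, the first derivatives of $e$ lie in $\mathcal S^3$. Since $|K_v|\le\varphi$, \eqref{eq:peetre} gives $e_1\in\mathcal S^3$.

\emph{The correction.} Each derivative of $\widehat K_v$ and of $P$ with respect to $\omega$ is bounded, uniformly in $v$. By Lemma \ref{lem:fourier}, there is therefore an integer $J$ such that
\[
\frac{\overline{\widehat K_v(\omega)}}{P(\omega)\,(1+\norm\omega^2)^J}
\]
and its derivatives up to order $d+4$ have $L^1$ norms bounded uniformly in $v$. So this function equals $\widehat g_v$, where $|g_v(y)|\le C(1+\norm y)^{-d-4}$. The function $g_v$ is real, because $\widehat g_v(-\omega)=\overline{\widehat g_v(\omega)}$, and it does not depend on $a$. With $\Delta$ the Laplacian, put
\[
e_2=(1-\Delta)^Je_1,\qquad q_1(s,v)=\int g_v(y)\,e_2(s+y)\,dy.
\]
We have $|e_2|\le C\rho^{-3}$, and so $|q_1|\le C\rho^{-3}$ by \eqref{eq:peetre}. By Fubini's theorem, $(\mathcal Lq_1)(\theta)=\int Q(y)\,e_2(\theta+y)\,dy$, where $Q=\int(K_v*g_v)\varphi(v)\,dv$ is integrable. By the definition of $P$, $\widehat Q(\omega)=(1+\norm\omega^2)^{-J}$. Thus $(1-\Delta)^JQ$ is the unit mass at $0$. As $e_1$ and all its derivatives are bounded, it follows that $\mathcal Lq_1=e_1$.

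Hence $q=q_0+q_1$ solves $\mathcal Lq=e$. By \eqref{eq:e}, $c\rho^{-2}-C\rho^{-3}\le q\le C\rho^{-2}$. Since $\rho\ge\sqrt a$, we have $0\le q\le1$ for large $a$.
\end{proof}

\subsection*{Competition}
For $0\le M\le n-1$, put $f_n(M)=(n-1-M)\,r(M+1)+M\,r(M)$. Then
\begin{equation}\label{eq:sandwich}
(n-1)\,r(M+1)\le f_n(M)\le(n-1)\,r(M),
\end{equation}
so $f_n$ is positive and non-increasing. Let $G_n(x)=\Exp f_n(M)$, for $M$ binomial with parameters $n-1$ and $x$. This is a positive, non-increasing polynomial on $[0,1]$. Existence in the next lemma comes from a potential in the manner of Rosenthal (1973) \cite{Rosenthal}.

\begin{lemma}\label{lem:sym}
Let all agents have the same noise law and repertoire, and let all use $u$, with $S>0$. If one agent switches to $u'$, her influence $\pi'$ and the new value $S'$ of $S$ satisfy
\begin{equation}\label{eq:dev}
(n\pi'-1)\,S'=\Exp\bigl[(\Gamma_{u'}-\Gamma_u)\,G_n(\Gamma_u)\bigr],
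\end{equation}
with hit probabilities evaluated at $(Z,\mu)$. A symmetric equilibrium exists in each of the following cases:
\begin{itemize}
\item[(i)] the repertoire consists of all mixtures of finitely many heuristics;
\item[(ii)] $Z$ is constant, noise is standard normal, and the repertoire consists of all heuristics with $\norm u\le B$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h'$ be the hit of the switching agent and $M$ the number of other hits. Then
\[
(n\pi'-1)S'=\Exp\bigl[nh'r(M+1)-(M+h')\,r(M+h')\bigr]=\Exp[h'f_n(M)]-\Exp[M\,r(M)].
\]
For $u'=u$ this is zero. Subtracting that case and conditioning on $(Z,\mu)$ gives \eqref{eq:dev}.

Suppose that $u$ maximizes $\Exp\int_0^{\Gamma_u}G_n(x)\,dx$ over the repertoire. Comparison with the heuristic $0$ shows that $S>0$. Differentiating along mixtures of $u$ and $u'$ shows that \eqref{eq:dev} is at most zero. So $u$ is a symmetric equilibrium.

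In case (i), a maximizer exists by the compactness of the simplex. In case (ii), identify a heuristic with the joint law $\nu$ of $(s,u(s,\zeta))$ for standard normal $s$. These laws form a weakly compact set, and
\[
\Gamma_\nu(\theta)=\int\one\{\norm{s+v-\theta}<\eta\}\,\frac{\varphi(s-\theta)}{\varphi(s)}\,\nu(ds,dv).
\]
The integrand is bounded, and it is continuous outside $\{\norm{s+v-\theta}=\eta\}$. By Fubini's theorem, this set is $\nu$-null for almost every $\theta$. So $\nu_l\to\nu$ implies $\Gamma_{\nu_l}\to\Gamma_\nu$ almost everywhere. The potential is therefore continuous and attains its maximum.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:stein}(b)]
Let $p$ be the density of $\mu$ and $\Gamma=\Gamma_{u^*}$. Put
\[
G(\theta)=\frac{G_n(\Gamma(\theta))}{\Exp G_n(\Gamma(\mu))},\qquad\tilde p=pG,
\]
so that $\tilde p$ is a probability density that depends on $n$. Let one agent switch to any $u'$. The number $M$ of other hits is at least $\gamma n/2$, except with exponentially small probability. By \eqref{eq:subexp} and \eqref{eq:sandwich}, $S'\ge\Exp[M\,r(M+1)]\ge c\Exp G_n(\Gamma(\mu))$ for large $n$. Moreover,
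\[
\int\tilde p\,\Gamma_{u'}=\int\Exp\bigl[\tilde p(s-\xi)\,\one\{\norm{\xi+u'(s,\zeta)}<\eta\}\bigr]ds\le\gamma+\Exp\norm{\tilde p(\cdot-\xi)-\tilde p}_1.
\]
Since $\Gamma\ge\gamma$, \eqref{eq:dev} gives $n\pi'-1\le C\Exp\norm{\tilde p(\cdot-\xi)-\tilde p}_1$, uniformly in $u'$. By dominated convergence, it suffices to show that $\norm{\tilde p(\cdot-y)-\tilde p}_1\to0$ for each fixed $y$.

First, $G\to0$ locally uniformly. Indeed, on a compact set $\Gamma\ge x_1$ for some $x_1>\gamma$, while $\Pr[\Gamma(\mu)\le x_2]>0$ for any $x_2\in(\gamma,x_1)$. And $G_n(x_1)/G_n(x_2)\to0$, by \eqref{eq:sandwich}, Hoeffding's inequality, \eqref{eq:subexp} and rapid variation.

Second, by the expansion in Proposition \ref{prop:hidden}(a), there is $R$ such that $\Gamma(\theta')\le\Gamma(\theta)$ whenever $\norm\theta\ge R$ and $\norm{\theta'}\ge\norm\theta+R$. Let $R'=R+\norm y$ and $\Psi(\theta)=\theta+R'\theta/\norm\theta$. For $\norm\theta\ge R'$, the value $G(\Psi(\theta))$ is then at least $G(\theta)$ and at least $G(\theta-y)$. Hence
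\[
|G(\theta)-G(\theta-y)|\le2G(\Psi(\theta))-G(\theta)-G(\theta-y).
\]
As $\norm\theta\to\infty$, the Jacobian determinant of $\Psi$ tends to $1$, and so does $p(\theta')/p(\theta)$ if $\norm{\theta'-\theta}$ stays bounded. Since $G\to0$ locally uniformly, each of $G\circ\Psi$, $G$ and $G(\cdot-y)$ has integral $1+o(1)$ against $p$ over $\{\norm\theta\ge R'\}$. Thus $\int p\,|G-G(\cdot-y)|\to0$. For the same reasons, $\int|p-p(\cdot-y)|\,G(\cdot-y)\to0$. Adding the two limits completes the proof.
\end{proof}

\end{document}
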